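# A cubic law for the number of messages in exact Gossip K-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fellus, Picard and Gosselin bounded the number $M$ of messages per node after which an iteration of Gossip K-means, on a fully connected network of $N$ nodes, reproduces the centralized partition. We estimate the probability that it fails to do so, from above and from below, as a function of the dataset. Let $\varepsilon_j$ be the margin of node $j$, and let $\sigma$ measure the disagreement between local centroids. For $4\ln N+2\ln K\le M\le N^{1/8}$, the failure probability is at most an absolute constant times $\sigma^3e^{-3M/4}\sum_j\varepsilon_j^{-3}+N^{-1/4}$. Under a non-degeneracy condition on the data, and when also $M\ge5\ln N+2\ln K$, the first term (capped at one) is a lower bound as well, up to a constant factor and an error polynomially small in $N$. For such data and large $N$, this determines the number of messages per node needed at high confidence up to an additive constant.

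## I. INTRODUCTION

When a dataset is spread over many machines, K-means can be run without a coordinator. Each machine assigns its own samples, and the centroids are then estimated by random exchanges of messages. The estimates are inexact, so a sample close to a cluster boundary may be assigned differently than on a single machine. We ask how many messages prevent this.

Consider $n$ samples in $\mathbb R^D$, split into nonempty local datasets $X^{(1)},\dots,X^{(N)}$ and partitioned into $K\ge2$ nonempty clusters. The barycenters $\mu_1^\star,\dots,\mu_K^\star$ of the clusters form the *consensus codebook*. Node $j$ only knows estimates $\hat\mu_k^{(j)}$. The *zero-mismatch constraint* of [1] requires
$$
\forall j,\ \forall x\in X^{(j)},\qquad \arg\min_k|x-\hat\mu_k^{(j)}|=\arg\min_k|x-\mu_k^\star| ,
$$
where $|\cdot|$ is the Euclidean norm.

The main theorem of [1] gives a sufficient number of messages per node for this to hold with probability $\delta$. That number is of order at least $N$, and it depends on the data through their smallest margin. We replace it with
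$$
M^\star(\delta)=\frac43\,\ln\Bigg(\frac{\sigma^3}{1-\delta}\sum_{j=1}^N\varepsilon_j^{-3}\Bigg). \tag{1}
$$
In the ranges of $M$ and $\delta$ specified in Theorem IV.7, $M^\star+O(1)$ messages per node suffice for every dataset with positive margins, and $M^\star-O(1)$ do not suffice for any non-degenerate one. The constants do not depend on $N$, $K$, $D$ or $\delta$.

Section II reviews earlier work and Section III recalls the algorithm. Section IV contains the analysis, and Section V illustrates it on explicit datasets. Section VI lists what remains open.

## II. RELATED WORK

### A. Decentralized K-means

Lloyd's method [2] alternates nearest-neighbor assignments with barycenter computations. The second step is a weighted average, which Di Fatta et al. [3] computed by Gossip. Fellus, Picard and Gosselin [1, Theorem IV.6] state that equivalence with the centralized iteration holds with probability $\delta$ for
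$$
M=\frac{3\ln N+2T_{\sqrt\delta}\ln2+\ln D-\ln(1-\sqrt\delta)-\ln\epsilon_{zmc}}{N\ln\frac{2N^2-2N}{2N^2-3N-1}} .
$$
Here $\epsilon_{zmc}$ is half the smallest gap between the squared distances from a sample to its two nearest codewords. The quantity $T_{\sqrt\delta}$ is a quantile of the total number of messages needed for one node to reach all the others. That number has mean about $2N\ln N$ [6], while the denominator tends to $1/2$. The formula therefore asks for order $N\ln N$ messages per node.

The margin lemma of [1] applies a triangle inequality to squared distances. We do not rely on it, and use Lemma IV.1 instead.

### B. Decentralized averaging using Gossip protocols

For synchronous push-sum, Kempe, Dobra and Gehrke [4] showed that a number of rounds logarithmic in $N$, in the inverse accuracy and in the inverse failure probability is enough. The logarithmic order is thus classical. Our contribution is the formula (1) and its optimality.

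For asynchronous protocols, Iutzeler, Ciblat and Hachem [5] bounded the squared error. The almost sure rate was identified with a gap between Lyapunov exponents in [7], and computable bounds on it appear in [8], [9]. These rates describe a fixed network as time tends to infinity.

Sharp transitions are known for repeated averages [10] and related mean-field models [11]. They concern distances summed over the nodes. Zero mismatch depends instead on rare large errors at individual nodes, and on the random weights that divide those errors.

### C. Power tails

The exponent 3 in (1) is the larger root of
$$
\psi(\theta)=2^{1-\theta}-1+\theta/4 ,
$$
a strictly convex function with $\psi(2)=\psi(3)=0$. The same two roots explain the tail of the self-similar solution of the one-dimensional inelastic Maxwell model [12], [13]; see also [14].

Our method of extracting the tail is inspired by implicit renewal theory [15], [16], and we borrow from [10] the view of a value as a collection of repeatedly halved pieces. The results of [12]–[16] concern limit equations with independent inputs. We need estimates for the finite network, at levels reached by about one node in $N$, jointly with the weights.

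## III. RANDOMIZED GOSSIP CLUSTERING ALGORITHM

We study one iteration of the algorithm of [1], without its codeword-shifting step.

### A. Local optimization (step 1)

Node $i$ assigns its samples to clusters. It records the number $n_k^{(i)}$ and the sum $s_k^{(i)}$ of those in cluster $k$. With $n_k=\sum_in_k^{(i)}$, we have $\mu_k^\star=\sum_is_k^{(i)}/n_k$.

### B. Gossip aggregation (step 2)

Each node starts with the sums $s_k^{(i)}$ and the weights $n_k^{(i)}$. In a message $i\to j$, node $i$ halves all these quantities and node $j$ adds the other halves to its own. The estimate $\hat\mu_k^{(j)}$ is the current sum divided by the current weight.

As in the analysis of [1], the pairs $(i,j)$ with $i\ne j$ are uniform, independent of each other, and independent of the data. A total of $NM$ messages is exchanged, so $M$ is the average number sent by a node. We write $p(M)$ for the probability that afterwards some weight is zero or the zero-mismatch constraint fails. Ties count as failures.

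## IV. CONVERGENCE ANALYSIS

We first reduce the question to a linear process, then estimate its tails, and finally convert the tails into a number of messages. Proofs are in Appendix A.

Rescale and center the initial state of node $i$ by setting
$$
w_i^k=\frac{N n_k^{(i)}}{n_k},\qquad z_i^k=\frac N{n_k}\big(s_k^{(i)}-n_k^{(i)}\mu_k^\star\big),\qquad z_i=(z_i^1,\dots,z_i^K)\in\mathbb R^{KD}.
$$
These quantities evolve by the same message rule. Write $\langle f\rangle=\frac1N\sum_if_i$. At all times $\langle z\rangle=0$ and $\langle w^k\rangle=1$, and $\hat\mu_k^{(j)}-\mu_k^\star=z_j^k/w_j^k$ whenever $w_j^k>0$.

Let $d_1(x)\le d_2(x)$ be the distances from $x$ to its two nearest consensus codewords. The *margin* of $x$ is $(d_2(x)-d_1(x))/2$. Put
$$
\sigma=\langle|z(0)|^3\rangle^{1/3},\qquad \varepsilon_j=\min_{x\in X^{(j)}}\frac{d_2(x)-d_1(x)}2 .
$$
We assume throughout that these numbers are positive. The letters $c,C$ denote positive absolute constants, and $c_\kappa,C_\kappa$ depend only on a parameter $\kappa\in(0,1]$. Their values may change between occurrences.

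In *continuous time*, each ordered pair carries messages at rate $1/(N-1)$. Let $\hat p(t)$ be the failure probability at time $t$. Call node $j$ *$\varepsilon$-bad* if $|z_j^k|\ge\varepsilon w_j^k$ for some $k$.

**Lemma IV.1** *A failure at node $j$ implies that $j$ is $\varepsilon_j$-bad. Moreover, for $1\le M\le N/4$,*
$$
c\,\big(\hat p(M-1)-M/N\big)\le p(M)\le C\,\hat p(M+1).
$$

In Lemmas IV.2–5, time is continuous and at most $t_+=2N^{1/8}$, $N$ is large, and the data are scaled so that $\sigma=1$. Set $\xi_i(s)=e^{s/4}z_i(s)$. Let $v_i$ be an auxiliary weight, equal to 1 at time 0 and driven by the same messages, and let $\tilde w_i=(w_i^k-v_i)_k\in\mathbb R^K$. Define $\tau$ as the first time at which one of the following inequalities fails:
$$
\langle|\xi|^2\rangle\le2,\qquad \langle|\tilde w|^2\rangle\le KN^{5/4}e^{-s/2},\qquad \langle v^2\rangle\le4,\qquad \langle v^{-1/40}\rangle\le202. \tag{2}
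$$
We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability restricted to the event $\{t<\tau\}$, with all variables taken at time $t$.

**Lemma IV.2** *We have $\mathbb P(\tau\le t_+)\le CN^{-1/4}$. For all $t\le t_+$ and all $j$,*
$$
\mathbb E\langle|\xi(t)|^2\rangle^{3/2}\le C,\qquad \mathbb E\,v_j(t)^4\le C,\qquad \mathbb P_t(v_j<N^{-1/20})\le CN^{-1/800}.
$$

Next we count the nodes whose value has size about $R$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\sum_{\nu\in\mathbb Z}\chi(y-\nu)=1$. We use two kinds of counts:

- the *radial* count, with $a_i=\xi_i$ and $h(x)=|x|^3$;
- the *directional* count, with $a_i=\ell(\xi_i)$ and $h(x)=\max(x,0)^3$, where $\ell$ is a linear form of norm at most 1.

In both cases, put
$$
F(x)=h(x)\chi(\log_2|x|),\qquad Y=\sum_iF(a_i(t)/R),\qquad m=NR^{-3}.
$$
Thus $0\le F\le8$, and $F(x)=0$ unless $1/2\le|x|\le2$.

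**Lemma IV.3** *For every $R>0$ and both kinds of counts,*
$$
\mathbb E_tY\le Cm,\qquad \mathbb E_tY^{6/5}\le C(m+m^{6/5}),\qquad \mathbb E_t\langle\mathbf 1_{|\xi|>R}\rangle\le CR^{-3}.
$$

The cubic tail persists when nodes are counted with their weights, and when a single node is considered.

**Lemma IV.4** *For every $R>0$, $\mathbb E_t\langle v\,\mathbf 1_{|\xi|>R}\rangle\le CR^{-3}$. For each $j$ there is a decomposition $\xi_j=\xi_j^0+\zeta_j$ with*
$$
\mathbb E|\xi_j^0(t)|^2=e^{-t/4}|z_j(0)|^2,\qquad \mathbb P_t(|\zeta_j|>R)\le CR^{-3}.
$$

This tail is attained in every direction in which the nodes initially disagree.

**Lemma IV.5** *Let $Y$ be a directional count with $\langle\ell(z(0))^2\rangle\ge\kappa^2$. If $N\ge C_\kappa$, $t\ge4.9\ln N$ and $C_\kappa\le R\le N^{0.34}$, then*
$$
\mathbb E_tY\ge c_\kappa m,\qquad\text{and}\qquad \mathbb E_t[v_jY]\le Cm\quad\text{for every }j.
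$$

We now return to general $\sigma$. A small margin is harmless if the errors cannot push the boundary toward the sample, so a lower bound needs a condition on directions.

For each $j$, choose $x_j\in X^{(j)}$ of margin $\varepsilon_j$. Let $k$ and $l$ index its nearest and second nearest consensus codewords. Let $\mathbf u_k,\mathbf u_l$ be the unit vectors pointing from $x_j$ to them, with $\mathbf u_k=0$ if $x_j=\mu_k^\star$. Set
$$
\ell_j(z)=\tfrac12\big(\mathbf u_k\cdot z^k-\mathbf u_l\cdot z^l\big).
$$
Node $j$ is *$\kappa$-regular* if $\langle\ell_j(z(0))^2\rangle\ge\kappa^2\sigma^2$ and $d_2(x_j)\ge\kappa\sigma$. Define
$$
\Lambda(M)=\sigma^3e^{-3M/4}\sum_{j}\varepsilon_j^{-3},
$$
and let $\Lambda_\kappa(M)$ be the same sum restricted to the $\kappa$-regular nodes.

**Theorem IV.6** *For every dataset with positive $\sigma$ and margins, the following bounds hold.*

*(a) If $4\ln N+2\ln K\le M\le N^{1/8}$, then*
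$$
p(M)\le C\Lambda(M)+CN^{-1/4}.
$$

*(b) If $5\ln N+2\ln K\le M\le N^{1/8}$, then for every $\kappa\in(0,1]$,*
$$
p(M)\ge c_\kappa\min\{1,\Lambda_\kappa(M)\}-C_\kappa N^{-1/1000}.
$$

The failures found in (b) are strict misassignments at nodes whose weights are all positive.

Call the dataset *$\kappa$-non-degenerate* if its $\kappa$-regular nodes account for at least a fraction $\kappa$ of $\sum_j\varepsilon_j^{-3}$. Since $\Lambda(M)=(1-\delta)e^{-3(M-M^\star(\delta))/4}$, Theorem IV.6 immediately gives the number of messages.

**Theorem IV.7** *Let $M\le N^{1/8}$, and let $M^\star(\delta)$ be given by (1).*

*(a) Suppose $1-\delta\ge CN^{-1/4}$. The iteration is equivalent to the centralized one with probability at least $\delta$ whenever*
$$
M\ge\max\{M^\star(\delta)+C,\ 4\ln N+2\ln K\}.
$$

*(b) Suppose that the dataset is $\kappa$-non-degenerate and that $C_\kappa N^{-1/1000}\le1-\delta\le c_\kappa$. The probability of equivalence is less than $\delta$ whenever*
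$$
5\ln N+2\ln K\le M\le M^\star(\delta)-C_\kappa .
$$

The upper bound has two simpler forms. The second does not involve the realized margins.

**Corollary IV.8** *Let $4\ln N+2\ln K\le M\le N^{1/8}$.*

*(a) Suppose that the data lie in the unit ball, that $\varepsilon=\min_j\varepsilon_j$, and that $1-\delta\ge CN^{-1/4}$. Then equivalence holds with probability at least $\delta$ for*
$$
M\ge4\ln\frac N\varepsilon+2\ln K+\frac43\ln\frac1{1-\delta}+C .
$$

*(b) Suppose that the $n$ samples are random, that $\sigma\le\bar\sigma$ almost surely, and that each sample satisfies $\mathbb P(\text{margin}\le r)\le\rho r$ for all $r>0$. Then the failure probability is at most $C\rho\bar\sigma n\,e^{-M/4}+CN^{-1/4}$.*

Outside these ranges, an adaptation of the argument of [4] still gives the logarithmic order. We record it for completeness.

**Proposition IV.9** *For all $N\ge2$ and all $M$, $p(M)\le C\big(KN^2+N\sigma^2/\min_j\varepsilon_j^2\big)e^{-M/60}$.*

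The upper bounds extend to a whole run started from the same partition as the centralized algorithm. The two runs agree until the first failure, so it is enough to sum the bounds along the centralized trajectory.

## V. EXAMPLES

### A. Non-degenerate datasets

Each $\ell_j$ has norm at least $1/2$. Hence all nodes are $\kappa$-regular if the smallest eigenvalue of $\langle z(0)z(0)^{\mathsf T}\rangle$ is at least $4\kappa^2\sigma^2$ and the codewords are at least $2\kappa\sigma$ apart.

Any profile of margins $\varepsilon_j\in(0,1/2]$ occurs in a non-degenerate dataset. Take $D=1$, $K=2$ and $N$ even. Give node $j$ the samples $-\varepsilon_j$ and $-2+\varepsilon_j+(-1)^j/2$ in cluster 1, and the sample $1$ in cluster 2. Then $\mu_1^\star=-1$, $\mu_2^\star=1$, $z_j(0)=((-1)^j/4,\,0)$ and $\sigma=1/4$. Node $j$ has margin $\varepsilon_j$ and $\ell_j(z)=-z^1/2$, so it is $\frac12$-regular.

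### B. The smallest margin does not determine the cost

In this family, fix $\delta$ close enough to 1 and let $N$ grow. By Theorem IV.7:

- if $\varepsilon_j=N^{-2}$ for all $j$, the threshold is $\frac{28}3\ln N+O(1)$ messages per node;
- if $\varepsilon_j=jN^{-2}$, the threshold is $8\ln N+O(1)$.

The two datasets have the same smallest margin and the same initial sums and weights. No bound depending only on those quantities can be sharp for both.

## VI. CONCLUSION

For non-degenerate data, in the stated ranges, the number of messages per node that makes Gossip K-means exact is given by (1) up to an additive constant. The sufficiency part needs no non-degeneracy.

The result is asymptotic: we have not optimized the constants, and the error terms are small only for very large $N$. The lower bound does not cover $M<5\ln N+2\ln K$. It also loses uniformity when the disagreement is concentrated on a vanishing fraction of the nodes, since $\kappa$ must then tend to zero. We leave these cases open, together with networks that are not fully connected.

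## APPENDIX A: PROOFS

Theorem IV.6 is trivial for bounded $N$ once the constants are enlarged, so we take $N$ large. We use three standard tools.

First, put $DG(x,y)=G(x+y)-G(x)-G(y)$. If $(a_i)$ follows the message rule, the drift of $\langle G(a)\rangle$ is
$$
\langle2G(a/2)-G(a)\rangle+I_G(a),\qquad I_G(a)=\frac1{N(N-1)}\sum_{i\ne j}DG(a_j,a_i/2). \tag{3}
$$

Second, suppose that $V\ge0$ has drift at most $-\lambda V+b_s$ before $\tau$. Optional stopping applied to $e^{\lambda s}V_s$ gives
$$
\mathbb E_tV_t\le e^{-\lambda t}V_0+\int_0^te^{-\lambda(t-s)}\,\mathbb E_sb_s\,ds .
$$
Differential inequalities below are meant in this sense, possibly from a later starting time.

Third, for $1\le q\le2$, the Burkholder–Davis–Gundy inequality and the subadditivity of $x^{q/2}$ show that a compensated jump martingale $Q$ started at 0 satisfies
$$
\mathbb E\sup|Q|^q\le C\,\mathbb E\sum|\Delta Q|^q. \tag{4}
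$$

### A. Proof of Lemma IV.1 (margins and continuous time)

If $j$ is not $\varepsilon_j$-bad, its weights are positive and each of its codewords is at distance less than $\varepsilon_j$ from the consensus one. The triangle inequality then preserves the nearest codeword of each local sample.

A failure at node $j$ persists until $j$ receives a message. It therefore survives up to $2N$ further messages with probability at least $(1-1/N)^{2N}\ge e^{-3}$. By Chebyshev's inequality, the number of messages at time $t$ is within $N$ of $Nt$ with probability at least $1-t/N$. Taking $t=M+1$ and $t=M-1$ gives the two bounds. The same argument applies to strict misassignments. ∎

### B. Proof of Lemma IV.2 (bounds on energies and weights)

*Energies.* A message $i\to j$ changes $\sum|z|^2$ by $z_i\cdot z_j-|z_i|^2/2$. Since $\langle z\rangle=0$, the process
$$
X_s=e^{s/2+s/(N-1)}\langle|z(s)|^2\rangle
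$$
is a martingale. This is the continuous-time form of the computation in [1, Lemma IV.3].

The same holds for $\tilde w$, which is centered and satisfies $\langle|\tilde w(0)|^2\rangle\le KN$. By the maximal inequality, the second condition in (2) ever fails with probability at most $N^{-1/4}$.

We have $X_0\le1$ and $\langle|\xi|^2\rangle\le X$. Let $J=\mathbb E\sup_{s\le t_+}|X_s-X_0|^{3/2}$, which is finite because $\sum|z_i|$ does not increase. For $G=|\cdot|^3$ we have $DG(x,y)\le3|x|^2|y|+3|x||y|^2$. By (3), the drift of $\langle|\xi|^3\rangle$ is thus at most $CX^{3/2}$, and
$$
\mathbb E\langle|\xi(s)|^3\rangle\le1+Cs(1+J).
$$
The jumps of $X$ are at most $C(|\xi_i|^2+|\xi_j|^2)/N$ in size, so (4) yields
$$
J\le CN^{-1/2}\int_0^{t_+}\mathbb E\langle|\xi(s)|^3\rangle\,ds\le CN^{-1/4}(1+J).
$$
Hence $J\le CN^{-1/4}$. This controls the first condition in (2) and gives the $3/2$-moment bound.

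*Weights.* Since $\langle v\rangle=1$, formula (3) bounds the drift of $\langle v^2\rangle$ by $1-\langle v^2\rangle/2$. Using $\langle v^2\rangle^2\le\langle v^3\rangle\le\langle v^4\rangle^{3/4}$, it bounds the drift of $\langle v^4\rangle$ by $-\frac78\langle v^4\rangle+C\langle v^4\rangle^{3/4}$. By symmetry, $\mathbb Ev_j^4=\mathbb E\langle v^4\rangle\le C$.

Let $\tau_v\ge\tau$ be the first time at which one of the last two conditions in (2) fails. Before $\tau_v$, the Paley–Zygmund inequality gives $v_i\ge1/2$ for at least $N/16$ nodes. Every node receives from these at rate at least $1/20$. For $0<\theta\le1/20$, the drift of $\langle v^{-\theta}\rangle$ is therefore at most
$$
\big(2^\theta-1-\tfrac1{20}\big)\langle v^{-\theta}\rangle+4^\theta\le2-\tfrac1{100}\langle v^{-\theta}\rangle .
$$
In particular, $\mathbb E[\langle v^{-1/20}\rangle\mathbf 1_{s<\tau_v}]\le200$.

For $G(v)=v^2$ or $G(v)=v^{-1/40}$, the jumps of $\langle G(v)\rangle$ are at most $C(G(v_i)+G(v_j))/N$ in size. By the moment bounds just obtained, both martingale parts, stopped at $t_+\wedge\tau_v$, have variance at most $Ct_+/N$. Except with probability $Ct_+/N$, they stay in $[-\frac12,\frac12]$. Variation of constants then gives $\langle v^2\rangle\le3$ and $\langle v^{-1/40}\rangle\le201$ up to and including time $t_+\wedge\tau_v$. Thus $\tau_v>t_+$ on this event.

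Finally, symmetry gives $\mathbb E[v_j^{-1/40}\mathbf 1_{t<\tau_v}]\le202$, and Markov's inequality gives the last claim. ∎

### C. Proof of Lemma IV.3 (upper bound on the counts)

*An interaction estimate.* Let $G$ be $C^2$, with $G(0)=0$, $\nabla G(0)=0$ and $\|\nabla^2G(x)\|\le b(1+|x|^2)$ in operator norm. We claim that
$$
\langle a\rangle=0,\quad\langle|a|^2\rangle\le2\quad\Longrightarrow\quad|I_G(a)|\le Cb. \tag{5}
$$
Put $\tilde DG(x,y)=DG(x,y)-\nabla G(x)\cdot y-\nabla G(y)\cdot x$. For $|y|\le|x|$, Taylor's formula at $x$ and at $0$ gives
$$
|\tilde DG(x,y)|\le Cb\big[|y|^2(1+|x|^2)+|x||y|(1+|y|^2)\big]\le Cb(1+|x|^2)(1+|y|^2).
$$
By symmetry the final bound holds for all $x,y$. Since $\langle a\rangle=0$,
$$
\sum_{i\ne j}DG(a_j,a_i/2)=\sum_{i,j}\tilde DG(a_j,a_i/2)-\sum_iDG(a_i,a_i/2). \tag{6}
$$
Each sum on the right is at most $Cb\big(\sum_i(1+|a_i|^2)\big)^2$ in absolute value. This proves (5).

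*Removing the linear part of the drift.* Let $\Pi_u$ be a Poisson process of rate $1/4$, and let $L_u=u/(4\ln2)-\Pi_u$. Define
$$
q_u(y)=\mathbb E\,\chi(y+L_u-\log_2R),\qquad \Gamma_u(x)=h(x)\,q_u(\log_2|x|).
$$
Because $h$ is homogeneous of degree 3,
$$
R^{-3}\Gamma_u(x)=G_u(e^{u/4}x/R),\qquad\text{where}\quad G_u(x)=e^{-u}\sum_{\nu\ge0}\frac{(2u)^\nu}{\nu!}F(2^{-\nu}x). \tag{7}
$$
From now on $u=t-s$. Set $Y_s=R^{-3}\sum_i\Gamma_u(a_i(s))\ge0$. Then $Y_t=Y$, and $Y_0\le m$ because $\sigma=1$.

The vector $e^{u/4}a(s)$ follows the message rule, and $\partial_uG_u(x)=2G_u(x/2)-G_u(x)$. The time derivative therefore cancels the first term of (3), and
$$
\text{the drift of }Y_s\text{ equals }\ m\,I_{\Gamma_u}(a(s)). \tag{8}
$$

*First moment.* Let $\alpha_u=\mathbb E\,2^{-|L_u-\log_2R|}\le1$. The support of $\chi$ gives
$$
|q_u(y)|+|q_u'(y)|+|q_u''(y)|\le C2^{|y|}\alpha_u .
$$
The Hessian of $\Gamma_u$ at $x$ is at most $C|x|$ times the left side evaluated at $y=\log_2|x|$. Hence (5) applies to $\Gamma_u$ with $b=C\alpha_u$.

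The Lévy process $L$ has positive mean, so $\mathbb P(|L_u|\le1)$ decays exponentially. By the strong Markov property, $L$ spends a uniformly bounded expected time in each unit interval. Thus $\int_0^\infty\alpha_u\,du\le C$, uniformly in $R$. It follows that
$$
|Y_{s\wedge\tau}-Q_s|\le Cm\qquad(s\le t) \tag{9}
$$
for a compensated jump martingale $Q$ started at 0. In particular $\mathbb E_sY_s\le Cm$, which gives the first claim.

For the radial count, $\mathbf 1_{|x|>1}\le8\sum_{\nu\ge0}F(2^{-\nu}x)$. Summing the first claim over the levels $2^\nu R$ gives the third claim.

*Moment of order $6/5$.* For $1\le\theta\le3$ we have $F(x)\le C|x|^\theta$, so (7) gives
$$
R^{-3}\Gamma_u(x)\le C(|x|/R)^\theta e^{\psi(\theta)u}. \tag{10}
$$
Apply this with $\theta=9/4$ and $\theta=11/4$, where $\psi<0$. With $\Phi(r)=\min(r^{2.7},r^{3.3})$, a message $i\to j$ at time $s$ satisfies
$$
|\Delta Y_s|^{6/5}\le Ce^{-cu}\big[\Phi(|\xi_i|/R)+\Phi(|\xi_j|/R)\big].
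$$
The tail bound already proved gives
$$
\mathbb E_s\langle\Phi(|\xi|/R)\rangle\le CR^{-3}\int_0^\infty\Phi'(r)r^{-3}dr\le CR^{-3}.
$$
By (4), $\mathbb E|Q_t|^{6/5}\le Cm$. Together with (9), this yields
$$
\mathbb E\,Y_{t\wedge\tau}^{6/5}\le C(m+m^{6/5}), \tag{11}
$$
which contains the second claim. ∎

### D. Proof of Lemma IV.4 (weighted and single-node tails)

Write $\omega(r,s)=e^{-3s/4}r^{-3}$. Lemma IV.3 gives $\mathbb E_s\langle\mathbf 1_{|z|>r}\rangle\le C\omega(r,s)$. Let
$$
f(r,s)=\mathbb E_s\langle v\mathbf 1_{|z|>r}\rangle,\qquad U=\sup_{r>0,\ s\le t_+}f(r,s)/\omega(r,s).
$$
The supremum is finite because $z$ is bounded, and $f(r,0)\le r^{-3}$.

Fix $\eta\in(0,1/2)$ and put $r'=(1-\eta)r$. If $|z_j+z_i/2|>r$, then $|z_j|>r'$, or $|z_i|>2r'$, or both norms exceed $\eta r$. Each node is updated at rate 2 and $\langle v\rangle=1$, so
$$
\begin{aligned}
\partial_sf(r)\le{}&-2f(r)+\tfrac12f(2r)+f(r')+\tfrac12f(2r')+C\omega(r,s)\\
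&+C\,\mathbb E_s\big[\langle v\mathbf 1_{|z|>\eta r}\rangle\langle\mathbf 1_{|z|>\eta r}\rangle\big].
\end{aligned}
$$
Let $H\ge1$. If $r\le He^{-s/4}$, the last expectation is at most $1\le H^3\omega$. Otherwise, (2) bounds its second factor by $2(\eta H)^{-2}$, and the expectation is at most $2\eta^{-5}H^{-2}U\omega$.

Since $\frac1{16}+1+\frac1{16}<\frac65$, we can fix $\eta$ small and then $H$ large so that
$$
\partial_sf\le-2f+(\tfrac65U+C)\,\omega .
$$
Integration gives $U\le1+\frac45(\frac65U+C)$. Hence $U\le C$.

For the second claim, let $S_j(s)$ be the number of messages sent by $j$, and put $\xi_j^0(s)=e^{s/4}2^{-S_j(s)}z_j(0)$. Its second moment follows from $\mathbb E4^{-S_j(s)}=e^{-3s/4}$.

The remainder $e^{-s/4}\zeta_j$ starts at 0, is halved at each emission, and gains $z_i/2$ at a reception from $i$. So $\tilde f(r,s)=\mathbb P_s(e^{-s/4}|\zeta_j|>r)$ satisfies
$$
\partial_s\tilde f(r)\le-2\tilde f(r)+\tilde f(2r)+\tilde f(r')+C\eta^{-3}\omega(r,s).
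$$
As $\frac18+1<\frac65$, the same argument applies. ∎

### E. Proof of Lemma IV.5 (lower bound on the counts)

We keep the notation of Section C. The idea is to replace $\Gamma_u$ by $q_u(0)h$ in (8).

*The interaction is positive.* Here $h(x)=\max(x,0)^3$. If $xy\ge0$, then $\tilde Dh(x,y)=0$. For $x,y>0$,
$$
\tilde Dh(x,-y)=\max(x-y,0)^3-x^3+3x^2y\ge2xy\min(x,y).
$$
Let $A=\langle|a|\rangle$. Since $a$ is centered, the entries at least $A/4$ contribute at least $A/4$ to $\langle|a|\rangle$, and so do the entries at most $-A/4$. The diagonal sum in (6) is at most $C\sum|a_i|^3$, which is at most $CN^{3/2}$ before $\tau$. Hence
$$
I_h(a)\ge A^3/128-CN^{-1/2}.
$$

The energy martingale for $\ell(z)$, Lemma IV.2 and Hölder's inequality give
$$
\mathbb E_s\langle a^2\rangle\ge\kappa^2e^{-s/(N-1)}-CN^{-1/12}\ge\kappa^2/2 .
$$
Lemma IV.3 gives $\mathbb E_s\langle|a|^{5/2}\rangle\le C$. Since $\mathbb E_s\langle a^2\rangle\le(\mathbb E_sA)^{1/3}(\mathbb E_s\langle|a|^{5/2}\rangle)^{2/3}$, we get $\mathbb E_sA\ge c\kappa^6$. By Jensen's inequality,
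$$
\mathbb E_sI_h(a)\ge c_\kappa\qquad(s\le t). \tag{12}
$$

*The main term.* The process $L$ has no upward jumps, and its mean speed is $(1-\ln2)/(4\ln2)$. Since $4/(1-\ln2)<14$, for large $R$ it hits $\log_2R$ before time $14\ln R-1$ with probability at least $1/2$. We have $14\ln R\le t$ and $\chi(0)=1$. Requiring no jump during a short fixed time after the hit gives
$$
\int_0^tq_u(0)\,du\ge c. \tag{13}
$$

*The replacement error.* Let $\pi$ be the law of $\Pi_u$, so that $\pi(\nu-1)=4\nu\,\pi(\nu)/u$. When $y'=y+u/(4\ln2)-\log_2R$ lies in $[\nu-1,\nu]$, the partition of unity gives
$$
q_u(y)=\pi(\nu-1)+\big(\pi(\nu)-\pi(\nu-1)\big)\chi(y'-\nu).
$$
Consequently $|q_u'(y)|$, $|q_u''(y)|$ and, by integration, $|q_u(y)-q_u(0)|$ are at most $C2^{|y|}\beta_u$, where
$$
\beta_u=\mathbb E\big[\,|1-4\Pi_u/u|\ 2^{-|L_u-\log_2R|}\big].
$$
By (5), $|I_{\Gamma_u}(a)-q_u(0)I_h(a)|\le C\beta_u$ before $\tau$.

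We claim that $\int_0^\infty\beta_u\,du\to0$ as $R\to\infty$. Fix $\eta>0$. The event $|1-4\Pi_u/u|\le\eta$ contributes at most $\eta\int\alpha_u\,du\le C\eta$. The contribution of its complement tends to zero for each $u$. It is dominated by $\min\{2,\ \eta^{-3}\mathbb E|1-4\Pi_u/u|^4\}$, which is integrable in $u$. Dominated convergence, followed by $\eta\to0$, proves the claim.

For $R\ge C_\kappa$, equations (8), (12) and (13) now give $\mathbb EY_{t\wedge\tau}\ge c_\kappa m$. By (11), Hölder's inequality and $m\ge N^{-0.02}$,
$$
\mathbb E[Y_\tau\mathbf 1_{\tau\le t}]\le C(m+m^{5/6})N^{-1/24}=o(m).
$$
This proves the first assertion.

*The joint moment.* Before $\tau$, the drift of $v_j$ is at most $1-v_j/2$, and that of $Y_s$ is at most $Cm$. Simultaneous jumps occur only at messages involving $j$. By (10) with $\theta=1$, they contribute at most
$$
\frac{Ce^{u/4}}{R(N-1)}\sum_{i\ne j}(v_i+v_j)(|\xi_i|+|\xi_j|)
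$$
to the drift of $v_jY_s$.

Since $|z_i(0)|\le N^{1/3}$, Lemma IV.4 gives $\mathbb E_s|\xi_i|^2\le C(1+N^{2/3}e^{-s/4})$ for every $i$. Using Cauchy–Schwarz, $\mathbb Ev_i^2\le C$ and $\mathbb E_sY_s\le Cm$, we obtain
$$
\mathbb E_t[v_jY]\le m+C\int_0^te^{-u/2}\Big(m+\frac{e^{u/4}}R\big(1+N^{1/3}e^{-s/8}\big)\Big)ds\le Cm+\frac CR .
$$
The last step uses $N^{1/3}e^{-t/8}\le1$. Finally, $1/R\le m$ because $R^2\le N$. ∎

### F. Proof of Theorem IV.6(a) (upper bound on the failure probability)

Scale so that $\sigma=1$, and let $t=M+1$ and $t_0=2.6\ln N+2\ln K$. Fix an absolute $\gamma>0$ with $202(2\gamma)^{1/40}\le1/100$. Call node $i$ *light* if $\min_kw_i^k<\gamma$.

A light node has $v_i<2\gamma$ or $|\tilde w_i|>\gamma$. For $t_0\le s<\tau$, (2) gives $\langle|\tilde w|^2\rangle\le N^{-1/20}$. So at most $(N-1)/50$ nodes are light at these times.

Fix $\varepsilon>0$. An emission does not change whether the sender is $\varepsilon$-bad. Suppose that $j$ is $\varepsilon$-bad just after a message $i\to j$. Then one of the following held just before it:

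- both nodes were light, and at least one was $\varepsilon$-bad, since the states that are not $\varepsilon$-bad form a convex cone;
- one of them was not light, so the new weights are at least $\gamma/2$ and $\max(|z_i|,|z_j|)>\gamma\varepsilon/4$.

Lemma IV.4 and Young's inequality give
$$
\mathbb P_s(|z_j|>r)\le Ce^{-3s/4}\big(r^{-3}+|z_j(0)|^2r^{-2}\big)\le Ce^{-3s/4}\big(r^{-3}+|z_j(0)|^6\big).
$$
Let $b_j(s)=\mathbb P_s(j\text{ is }\varepsilon\text{-bad})$ and $\bar b=\langle b\rangle$. Using also Lemma IV.3, for $s\ge t_0$ we have
$$
\bar b'\le-0.96\,\bar b+Ce^{-3s/4}\varepsilon^{-3},\qquad
b_j'\le-0.98\,b_j+2\bar b+Ce^{-3s/4}\big(\varepsilon^{-3}+|z_j(0)|^6\big).
$$
Integrating these in turn from $t_0$ gives
$$
b_j(t)\le Ce^{-0.96(t-t_0)}+Ce^{-3t/4}\big(\varepsilon^{-3}+|z_j(0)|^6\big).
$$

Take $\varepsilon=\varepsilon_j$ and sum over $j$. We have $t-t_0\ge1.4\ln N$, $e^{-3t/4}\le N^{-3}$ and $\sum_j|z_j(0)|^6\le N^2$. Adding $\mathbb P(\tau\le t)$ gives $\hat p(t)\le C\Lambda(M)+CN^{-1/4}$. Lemma IV.1 concludes the proof. ∎

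### G. Proof of Theorem IV.6(b) (lower bound on the failure probability)

Scale so that $\sigma=1$, and let $t=M-2$. We find pairs $(i,j)$ for which one further message $i\to j$ causes a mismatch at $j$.

*Choice of levels.* For each $\kappa$-regular node put $\lambda_j=\min\{1,e^{-3t/4}\varepsilon_j^{-3}\}$. Discard the nodes with $\lambda_j<N^{-1.001}$. Among the others, choose a set $\mathcal J$ whose total $\Lambda'=\sum_{j\in\mathcal J}\lambda_j$ satisfies
$$
\min\{1,\Lambda_\kappa(M)\}-N^{-1/1000}\le\Lambda'\le2 .
$$
We will fix $H\ge1$ and then $B>20H$, both depending only on $\kappa$. Set $R_j=B\lambda_j^{-1/3}$ and $m_j=NR_j^{-3}$. Let $Y^{(j)}$ be the directional count for $\ell_j$ at level $R_j$. For $B$ and $N$ large, Lemma IV.5 applies and gives $\mathbb E_tY^{(j)}\ge c_1m_j$, where $c_1$ depends only on $\kappa$.

*Active pairs.* For $j\in\mathcal J$, call $(i,j)$ *active* if $t<\tau$, the $i$-th summand of $Y^{(j)}$ is nonzero, and at time $t$
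$$
|\xi_i|\le HR_j,\qquad v_i\le H,\qquad v_j\le H, \tag{14}
$$
$$
|\xi_j|\le R_j/8,\qquad v_j\ge N^{-1/20}. \tag{15}
$$
An active pair has $\ell_j(\xi_i)\ge R_j/2$, so $i\ne j$.

By Lemmas IV.3, IV.4 and IV.5 respectively, imposing the three conditions (14) removes at most $Cm_j/H$ from $\mathbb E_tY^{(j)}$. Fix $H$ so that this is at most $c_1m_j/4$.

By Lemmas IV.2 and IV.4, condition (15) fails with $\mathbb P_t$-probability at most $C(R_j^{-3}+N^{-1/800})$. By Hölder's inequality and Lemma IV.3, imposing it removes at most
$$
C\big(m_j+m_j^{5/6}\big)\big(R_j^{-3}+N^{-1/800}\big)^{1/6}\le C\big(B^{-1/2}+o(1)\big)m_j .
$$
Here we used $R_j^{-3}/m_j=1/N$ and $m_j\ge B^{-3}N^{-1/1000}$. Fix $B$ so that this too is at most $c_1m_j/4$ for large $N$.

Let $Z$ be the sum of the summands belonging to active pairs, divided by $8N$. There are at least $NZ$ active pairs, and $\mathbb EZ\ge c_\kappa\Lambda'$. By Lemma IV.3 and the inequalities of Minkowski and Jensen,
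$$
\|Z\|_{6/5}\le\frac CN\sum_{j\in\mathcal J}\big(m_j+m_j^{5/6}\big)\le C\Lambda'^{\,5/6}.
$$
For any $A\ge1$ we have $A\min(1,Z)\ge Z-A^{-1/5}Z^{6/5}$. Taking $A$ large in terms of $\kappa$ gives
$$
\mathbb E\min(1,Z)\ge c_\kappa\Lambda'. \tag{16}
$$

*An active message causes a mismatch.* Let $(i,j)$ be active, and put $r=e^{-t/4}R_j$. Then $B\varepsilon_j\le r\le CN^{-0.91}$. If $i$ sends its time-$t$ state to $j$, the new state of $j$ satisfies
$$
\ell_j(z)\ge r/8,\qquad |z|\le Hr,\qquad N^{-1/20}\le v\le2H .
$$
By (2) and the lower bound on $M$, every node has $|\tilde w|^2\le KN^{9/4}e^{-t/2}\le CN^{-1/4}$ at time $t$. The new weights of $j$ are therefore $w^k=v(1+o(1))$, uniformly in $k$. Its error vector $\Delta=(z^k/w^k)_k$ satisfies $|\Delta-z/v|=o(r/v)$, and $r/v=o(1)$.

Let $k,l$ be the indices in the definition of $\ell_j$. We have
$$
|\hat\mu_k^{(j)}-x_j|\ge d_1(x_j)+\mathbf u_k\cdot\Delta^k,\qquad
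|\hat\mu_l^{(j)}-x_j|\le d_2(x_j)+\mathbf u_l\cdot\Delta^l+\frac{|\Delta^l|^2}{2d_2(x_j)} .
$$
As $d_2(x_j)\ge\kappa$, the first distance minus the second is at least
$$
-2\varepsilon_j+2\ell_j(\Delta)-\frac{|\Delta|^2}{2\kappa}\ \ge\ -2\varepsilon_j+\big(\tfrac14-o(1)\big)\frac rv\ \ge\ -2\varepsilon_j+\frac r{10H}\ >\ 0 .
$$
So $x_j$ is strictly misassigned.

*An active message is sent.* Condition on the history up to time $t$. For each active pair, consider the event that exactly one message involves $i$ or $j$ during $(t,t+1]$, and that this message is $i\to j$. Each such event has probability between $e^{-4}/(N-1)$ and $1/(N-1)$. Two distinct ones occur together with probability at most $(N-1)^{-2}$.

By the second moment method, one of them occurs with conditional probability at least $c\min(1,Z)$. With (16), this gives $\hat p(M-1)\ge c_\kappa\Lambda'$. Lemma IV.1 concludes the proof. ∎

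### H. Proof of Corollary IV.8 (simplified bounds)

(a) In the unit ball, $|z_i^k(0)|\le2w_i^k(0)$. Hence $|z_i(0)|^3\le8K^{1/2}\sum_kw_i^k(0)^3$, and $\sigma^3\le8K^{3/2}N^2$. It follows that
$$
M^\star(\delta)\le4\ln\frac{2N}\varepsilon+2\ln K+\frac43\ln\frac1{1-\delta},
$$
and Theorem IV.7(a) applies.

(b) Put $r=\bar\sigma e^{-M/4}$. Then $\min(1,\Lambda(M))\le\sum_x\min\{1,(r/\mathrm{margin}(x))^3\}$. Each summand has expectation at most $\int_0^1\rho r\,y^{-1/3}dy=\frac32\rho r$. Apply Theorem IV.6(a) conditionally on the data, together with $p\le1$. ∎

### I. Proof of Proposition IV.9 (all network sizes)

Here $N\ge2$ is arbitrary. Let $\varepsilon=\min_j\varepsilon_j$. Once no node is $\varepsilon$-bad, none ever becomes so. A Poisson variable of integer mean $NM$ is at most $NM$ with probability at least $1/2$. So $p(M)$ is at most twice the probability that some node is $\varepsilon$-bad at continuous time $t=M$.

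Put $u=t/30$. For each $k$, some node has $w^k\ge1$ at time $t-u$. Follow this weight, splitting each piece in two whenever its holder sends a message. At time $t$, the expected number of pieces halved $\nu$ times is $e^{-u}(2u)^\nu/\nu!$. So some piece is halved more than $8u$ times with probability at most $2^{-8u}e^{3u}\le e^{-2u}$.

The time $S$ for the pieces to reach every node is a sum of independent exponentials with rates $r_\nu=\nu(N-\nu)/(N-1)\ge1$. Hence $\mathbb Ee^{S/2}\le\exp\sum_\nu r_\nu^{-1}\le(eN)^2$.

Except with probability $CKN^2e^{-u/2}$, all weights at time $t$ are therefore at least $2^{-8u}$. The energy martingale gives $\mathbb E\sum_j|z_j(t)|^2\le N\sigma^2e^{-t/2}$. By Markov's inequality, some $|z_j(t)|$ reaches $2^{-8u}\varepsilon$ with probability at most $N\sigma^2\varepsilon^{-2}e^{-t/8}$. ∎
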